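# Pool Formation with a Large Ocean: A Short Proof of the 4/3 Bound for the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pool formation game of Kiayias, Koutsoupias, Markakis and Tsamopoulos, finitely many atomic stakeholders and an ocean of negligible ones form pools, and a pool is paid if its stake reaches a threshold $h$. Their main theorem bounds the Price of Stability of Shapley sharing by $4/3+\epsilon$, provided that all atomic stakes lie in $(h/4,h)$ and the ocean is large enough in terms of $\epsilon$ and the total atomic stake. We give a short, self-contained proof. It replaces their piecewise inequality in two pool sizes by a comparison with one function of a single stake. The proof also gives an explicit bound for all stakes in $(0,h)$: with $n$ atomic players of total stake $A$ and an ocean of mass $L\ge 4(n+1)h$, the Price of Stability is at most $4/3+(2A+3h)/L$.

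## 1 Introduction

A Proof of Stake protocol may require a minimum stake from each validator. Holders of less than this amount have to pool their coins and agree on how to divide the proceeds. The division rule determines which pools are stable, and hence how many separate validators the system ends up with.

Kiayias et al. [2025] studied this effect in the oceanic model of Milnor and Shapley [1978], with each pool dividing its reward by the Shapley value [Shapley, 1953]. Their main result is Theorem 3.2 of the arXiv version, to which all our numbering and comments refer. It says that if every atomic player holds between a quarter of the threshold and the threshold, and the ocean is large, then some equilibrium has within a factor $4/3+\epsilon$ of the largest possible number of pools. They also show that the constant $4/3$ cannot be lowered.

The hard step is to show that no atomic player wants to join the pool of another. They reduce this to the nonnegativity of a piecewise rational function of the two pool sizes, display a plot of that function, and defer an exhaustive case analysis. This reduction assumes that the leftover ocean divides exactly into pools of $4/3$ times the threshold. The modification for other masses is only indicated.

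### 1.1 Our contribution

We address the following question.

> *Is there a simple reason why no atomic player wants to change pools?*

Scale the threshold to $1$, and suppose that every pool has at most one atomic player and pays its ocean at the same rate $p\in[1/2,3/4]$ per unit of stake. For the pools that we use, an atomic player with stake $b$ satisfies

$$
\text{reward after moving}\;\le\;\int_0^b\max(p,t)\,dt\;\le\;\text{reward from staying}.
$$

Each inequality concerns only one pool and takes a few lines. The first follows from the density of the stake that arrives ahead of the player. The second follows from $x(1-x)\le 1/4\le 1-p$, which is where the constant $4/3$ comes from.

Since both hold on a whole interval of rates, we can fix the number of pools first and find $p$ by the intermediate value theorem. No divisibility assumption or perturbation argument is needed. An ocean-only pool is treated as a pool whose atomic player has stake zero, so it needs no separate analysis.

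This proves the full theorem, with an explicit ocean mass. It also covers stakes of at most a quarter of the threshold, if the ocean mass may depend on the number of atomic players. Section 4, which the main proof does not use, deduces that the same equilibria withstand the splitting of a stake among several pools.

### 1.2 Related Work

The shape of the equilibrium is due to Kiayias et al. [2025]: atomic players sit in separate pools, and the ocean is spread so as to equalize its rate. Our Type I pools and ocean-only pools are theirs. So is the idea of computing a two-player reward by conditioning on the order of arrival (their Lemma 3.1), and inequality (5) below is their check of a move to an ocean-only pool.

The values of our comparison function also occur in their Sybil analysis (their Section 5.1). There, a monotonicity claim stated without proof reduces to a pool whose ocean mass equals the threshold, and the reward of a newcomer to that pool is our integral. They use it for a weaker linear estimate, after equilibrium has been assumed. We prove the upper bound directly and use it to establish the equilibrium itself.

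Milnor and Shapley [1978] showed that in interior games, where the ocean dominates, an added atomic player earns the ocean's rate per unit of stake. See also Theorem 1(b) of Leonardos et al. [2019], who apply oceanic games to mining. Our Lemma 3.3 can be read as a one-sided substitute for that identity outside the interior range. For the design of the rewards that a protocol pays to its pools, see Brünjes et al. [2020]. Our proofs use no result from any of these papers.

## 2 Model and definitions

We use the model of Kiayias et al. [2025] without change.

### 2.1 Atomic players and the ocean

There are $n$ *atomic* players with stakes $a_1,\dots,a_n\in(0,h)$, of total stake $A$. There is also a continuum of *non-atomic* players, the *ocean*, identified with an interval of length $L$. A measurable part of the ocean has stake equal to its measure.

**Pool rewards.** The players are partitioned into pools. A pool is *winning* if its total stake is at least $h$. A winning pool has one unit of reward to share among its members, and any other pool has none.

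### 2.2 Equilibria and Price of Stability

An atomic player maximizes her reward. A non-atomic player maximizes the *rate* of her pool, that is, the reward of its ocean per unit of stake. Being negligible, she does not change any rate by moving.

**Definition 2.1.** A partition into winning pools is a *Nash equilibrium* if nobody gains by moving alone to another pool or by starting a pool alone.

Since all stakes are below $h$, starting a pool alone yields nothing, and we ignore this option from now on.

**Definition 2.2.** Let $OPT(G)$ be the largest number of winning pools in a partition of the players of a game $G$. The *Price of Stability* $PoS(G)$ is $OPT(G)$ divided by the largest number of pools in a Nash equilibrium.

Counting stake gives $OPT(G)\le (L+A)/h$.

## 3 Analysis of the Shapley scheme

### 3.1 The Shapley value in an oceanic pool

Consider a winning pool with ocean mass $k>0$. Each atomic member $i$ draws an arrival time $X_i$, independently and uniformly from $[0,k]$. The stake ahead of her is

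$$Z_i=X_i+\sum_{j:\,X_j<X_i}a_j,$$

where $j$ ranges over the atomic members of the pool. Her reward is the probability that she is pivotal:

$$
\phi_i=\Pr[\,h-a_i\le Z_i<h\,]. \tag{1}
$$

The ocean of the pool shares the rest uniformly.

Rewards do not change when all stakes and $h$ are scaled together, so **in all proofs we take $h=1$.** By (1), if a winning pool has a single atomic member, of stake $a$, her reward is

$$
\frac{\min(k,1)-(1-a)}{k}. \tag{2}
$$

We write $x^+=\max(x,0)$.

### 3.2 The Price of Stability with a large ocean

The last sentence of the following statement is the theorem of Kiayias et al., with the ocean mass made explicit.

**Theorem 3.1.** *Let $G$ have $n$ atomic players with stakes in $(0,h)$ and total stake $A$, and an ocean of mass $L\ge4(n+1)h$. Under the Shapley scheme, $G$ has a Nash equilibrium with $\lfloor 3L/(4h)\rfloor$ winning pools, and*

$$
PoS(G)\le\frac43+\frac{2A+3h}{L}.
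$$

*In particular, for every $\epsilon>0$, if all atomic stakes lie in $(h/4,h)$ and $L\ge\max\{16A+4h,\ (2A+3h)/\epsilon\}$, then $PoS(G)\le 4/3+\epsilon$.*

We first describe the pools of the equilibrium. For $a\in[0,1)$ and $p\in[1/2,3/4]$, let $P(a,p)$ be a pool with one atomic player of stake $a$, called the *host*, and ocean mass $k=k(a,p)$ given as follows. A host of stake $0$ is only a placeholder for an ocean-only pool.

$$
\begin{array}{llll}
\text{Type I } (a\ge 1-p): & k=\sqrt{(1-a)/p}, & \text{so } pk^2=1-a & \text{and } 0<k\le1;\\[6pt]
\text{Type II } (a\le 1-p): & k=\dfrac{1+\sqrt{1-4pa}}{2p}, & \text{so } pk^2=k-a & \text{and } 1\le k\le 1/p.
\end{array}
\tag{3}
$$

The bounds for Type II follow from $(2p-1)^2\le1-4pa\le1$. Both formulas give $k=1$ when $a=1-p$, so $k(a,p)$ is continuous in $p$. In both types $k\le1/p$, and $k(0,p)=1/p$.

**Lemma 3.2 (Equal rates).** *The pool $P(a,p)$ is winning, its host receives $1-pk$, and its rate is $p$.*

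*Proof.* In Type I, $a+k=1+k(1-pk)\ge1$, and in Type II already $k\ge1$. In both types, the numerator of (2) equals $k-pk^2$. So the host receives $1-pk$, leaving $pk$ to an ocean of mass $k$. ∎

The next two lemmas compare rewards with the function

$$
F(b)=\int_0^b\max(p,t)\,dt .
$$

**Lemma 3.3 (Moving).** *An atomic player with stake $b\in(0,1)$ who joins $P(a,p)$ receives at most $F(b)$.*

*Proof.* Suppose that she arrives at time $x\in[0,k]$. With probability $(k-x)/k$ the host comes later, and the stake ahead of her is $x$. With probability $x/k$ the host comes earlier, and that stake is $x+a$. Since $x$ is uniform and $a+k\ge1$, the stake ahead of her has density

$$
g(z)=\frac{(k-z)^+}{k^2}+\frac{(z-a)^+}{k^2}\qquad\text{for } z\in[0,1]. \tag{4}
$$

By (1), she receives $\int_0^b g(1-t)\,dt$.

*Type I.* As $k\le1$, the first term of (4) contributes

$$
\frac12\left(\Big(1-\frac{1-b}{k}\Big)^{+}\right)^2\le\frac{b^2}{2}=\int_0^b t\,dt .
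$$

At $z=1-t$, the second term equals $(p-t/k^2)^+\le(p-t)^+$. The claim follows because $t+(p-t)^+=\max(p,t)$.

*Type II.* As $k\ge1$, we have $k^2g(z)=k-a+(a-z)^+$. Using $k-a=pk^2$ and $a\le1-p$, we get

$$
g(1-t)=p+\frac{(a-1+t)^+}{k^2}\le p+(t-p)^+=\max(p,t).
$$

Integrating over $[0,b]$ gives the claim. ∎

**Lemma 3.4 (Staying).** *The host of $P(a,p)$ receives at least $F(a)$.*

*Proof.* If $a\le p$ then $F(a)=pa$. If $a\ge p$ then $F(a)\le p^2+(a-p)$, because the integrand is at most $1$.

In Type II we have $a\le1-p\le p$, and the host receives $a/k\ge pa=F(a)$.

In Type I her reward $1-pk$ is at least both expressions. Indeed, substituting $a=1-pk^2$ and using $x(1-x)\le\frac14\le1-p$ gives

$$
(1-pk)-pa=(1-p)-pk(1-pk)\ge0, \tag{5}
$$

$$
(1-pk)-(p^2+a-p)=p\,\big[(1-p)-k(1-k)\big]\ge0. \tag{6}
$$

This proves the lemma. ∎

*Proof of Theorem 3.1.* Let $M=\lfloor3L/4\rfloor$. Since $L\ge4(n+1)$,

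$$M\ge 3L/4-1\ge L/2+n.$$

Put $a_j=0$ for $n<j\le M$. The pools $P(a_1,p),\dots,P(a_M,p)$ together need ocean mass $\sigma(p)=\sum_{j=1}^M k(a_j,p)$. This function is continuous, and

$$
\sigma(3/4)\le\tfrac43M\le L\le 2(M-n)\le\sigma(1/2).
$$

Hence $\sigma(p)=L$ for some $p\in[1/2,3/4]$, and for this $p$ we can partition the players into these $M$ pools.

By Lemma 3.2, all pools are winning and have rate $p$, so no non-atomic player gains by moving. Atomic player $i$ receives at least $F(a_i)$ by Lemma 3.4, and would receive at most $F(a_i)$ in any other pool by Lemma 3.3. The partition is therefore a Nash equilibrium. From $L\le\frac43(M+1)$ and $M\ge L/2$ we obtain

$$
PoS(G)\le\frac{L+A}{M}\le\frac43+\frac{A+4/3}{M}\le\frac43+\frac{2A+3}{L}.
$$

Finally, if all stakes exceed $1/4$ then $n\le4A$, so $L\ge16A+4$ implies $L\ge4(n+1)$. This gives the last assertion. ∎

**Remark 1.** Type II pools with a real host matter even when all stakes exceed $1/4$. The rate that uses up the ocean is in general below $3/4$, and a stake may then lie in $(1/4,1-p)$. Its pool needs ocean mass above the threshold, a case outside the equilibrium conditions of Kiayias et al. (their Lemma 3.3). Allowing such pools makes our bound on $L$ independent of how close the stakes are to $1/4$.

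## 4 Sybil resilience

Following Kiayias et al., a *Sybil strategy* of an atomic player divides her stake among distinct pools of a given partition, possibly including her own. Her payoff is the sum of the rewards of the portions. They show that such strategies do not help at their equilibria, by comparing the loss at home with the gains elsewhere. With the function $F$, the same comparison applies to ours.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, no atomic player gains from a Sybil strategy at the equilibrium constructed in its proof.*

*Proof.* Let the host of $P(a,p)$, whose reward is $u=1-pk$, withdraw stake $w\le a$ and spread it over other pools. The function $F$ is convex with $F(0)=0$, hence superadditive. By Lemma 3.3, the withdrawn portions earn at most $F(w)$ in total.

If her own pool stops winning, her payoff is at most $F(w)\le F(a)\le u$, by Lemma 3.4. Otherwise, by (2), she loses exactly $w/k$ at home. Now $\max(p,a)\le1/k$, since $k\le1$ in Type I and $a\le p\le1/k$ in Type II. Thus $F(w)\le w/k$, and again she does not gain. ∎

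## 5 Conclusions

For atomic stakes below $h$ and a sufficiently large ocean, the bound $4/3+\epsilon$ rests on one comparison. At any common rate $p\in[1/2,3/4]$, the function $F$ separates what a host earns in her own pool from what she could earn in another. The limit $p\le3/4$ is exactly what (5) requires at $pk=1/2$. At $p=3/4$ this is a host of stake $2h/3$, the player in the lower bound of Kiayias et al.

### 5.1 Future work

We give every atomic player a separate pool, so for arbitrarily small stakes the required ocean grows with $n$. We have not shown that a mass depending only on $\epsilon$, $h$ and $A$ suffices in that wider range. Doing so would require pools with several atomic members, and a version of Lemma 3.3 for them.
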